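\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{theorem}{section}

\newenvironment{proofof}[1]{\par\noindent\hspace{2em}{\itshape Proof of #1: }}{\hfill$\blacksquare$\par}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\DeclareMathOperator{\Var}{Var}

\title{\LARGE \bf
Exact Epidemic Threshold and Critical Window\\
for Sparse, Well-Mixed, Randomly Switched Networks
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We study the stochastic susceptible-infected-susceptible epidemic,
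without mean-field approximation, over a network of $n$ agents whose
edges are independent two-state Markov processes. Edges appear at
rates of order $1/n$ and disappear at rates of order one, and the
rates may differ from pair to pair. For bounded infection rates we
determine the scale of the mean extinction time, starting from full
infection, on both sides of an exact threshold. At distance $\epsilon$
below the threshold it is of order $\epsilon^{-1}\log(1+\epsilon^2n)$.
In a window of width $n^{-1/2}$ it is of order $\sqrt n$. At distance
$\epsilon$ above the threshold it is
$\epsilon^{-1}\exp(\Theta(\epsilon^2n))$, up to constant factors.
Neither large degrees nor fast switching is required. Although the
network has exponentially many states, a randomized algorithm finds
the threshold to accuracy $\epsilon$ with
$O(\epsilon^{-2}\log^5(1/\epsilon))$ operations, whatever the value
of~$n$.
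\end{abstract}

\section{Introduction}

A basic task of network epidemiology is to tell, from the statistics
of contacts, whether a disease will disappear or become endemic. For
the susceptible-infected-susceptible (SIS) epidemic, also called the
contact process, the usual answer is a spectral condition derived from
the $N$-intertwined mean-field model~\cite{VanMieghem}. Ogura and
Preciado~\cite{OP15,OP16} carried this approach over to networks whose
edges switch on and off independently. They observed that the exact
stability condition of the mean-field model involves a matrix of
exponential size, and replaced it by a sufficient condition on a
matrix of size~$n$.

Their condition is informative when degrees grow with $n$. If each
agent has a bounded mean number of contacts, it eventually fails for
every positive infection rate. Mean-field models also have no reason
to be accurate in this regime, because two agents in a lasting contact
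reinfect each other. One would like a tractable condition that is both
necessary and sufficient for the stochastic epidemic itself.

For static random regular graphs, the extinction time jumps from
logarithmic to exponential at a single infection rate~\cite{MV,LS}.
Nam, Nguyen, and Sly~\cite{NNS} found the large-degree asymptotics of
the thresholds of static Erd\H{o}s--R\'enyi graphs. For dynamical
networks, the closest results are those of da Silva, Oliveira, and
Valesin~\cite{dSOV} and of Schapira and Valesin~\cite{SV}. Together
they prove the same jump on regular graphs with edge swapping, for
each fixed noncritical infection rate. They do not treat the critical
and near-critical extinction times. For independently switched edges,
Jacob, Linker, and M\"orters~\cite{JLM} studied scale-free networks at
small infection rates, and Dort and Jacob~\cite{DJ} identified the
local limit of the network. The passage through the threshold is fully
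understood on the complete graph, where the epidemic is a
one-dimensional birth and death chain~\cite{BHL,Foxall}.

This paper shows that sparse switched networks pass through their
threshold on the same scales as the complete graph. We assume that the
edges are independent and Markovian, and that the rates of all pairs
agree up to bounded factors (Assumption~\ref{assm:rates}). No
symmetry, limiting kernel, or separation of time scales is assumed.
For bounded infection rates we give upper and lower bounds on the mean
extinction time at every distance from the threshold, and they match
up to the values of constants. The threshold can be located to within
the critical window in time nearly linear in~$n$. To our knowledge,
even the existence of a single threshold between logarithmic and
exponential extinction is new for these networks.

The proof rests on the following observation. A fixed fraction of the
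contacts carry only one transmission attempt. Such contacts have no
memory and act as a homogeneously mixing route of infection. Once they
are removed, the epidemic breaks into local outbreaks, whose sizes
have exponential moments {\it at the threshold itself}. Counting the
global infections caused by a local outbreak is an idea from household
and small-world models~\cite{BMS,DurrettJung}. We call the local
outbreaks herds, a word used for a different but related object
in~\cite{dSOV,SV}. We also adapt three tools from percolation theory:
tree-graph bounds~\cite{AN}, an entropy comparison~\cite{DM,Hutchcroft},
and a recursion of Kozma and Nachmias~\cite{KN}.

Section~\ref{sec:model} describes the model and defines the threshold.
The main results are stated in Section~\ref{sec:main} and proved in
Section~\ref{sec:proofs}. Section~\ref{sec:examples} gives examples,
and Section~\ref{sec:weights} treats weighted edges.

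\subsection{Mathematical Preliminaries}

Let $[n]=\{1,\dotsc,n\}$. The letters $c$ and $C$ denote positive
constants that depend only on the parameter $\kappa$ of
Assumption~\ref{assm:rates} and may change from line to line. The
constants $c_K$ and $C_K$ may also depend on a parameter~$K$. We write
$f\asymp g$ if $cg\leq f\leq Cg$.

We use the following standard facts. Here $\Pi$ is a Poisson process
with intensity measure~$\nu$.

\begin{itemize}
\item {\it Mecke formula}~\cite{LP}. For $f\geq0$, the expected sum of
$f(x_1,\dotsc,x_k,\Pi)$ over $k$-tuples of distinct points of $\Pi$ is
the $\nu^k$-integral of
$E[f(x_1,\dotsc,x_k,\Pi\cup\{x_1,\dotsc,x_k\})]$.

\item {\it Harris inequality}~\cite{LP}. Events that are decreasing in
the points of $\Pi$ in a fixed region, and increasing in the points
outside it, are positively correlated.

\item {\it Stopping sets}~\cite{LPY}. Suppose that a random region is
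revealed, and that the event that it lies in a given set is determined
by the points in that set. Given what was revealed, $\Pi$ is Poisson
with intensity $\nu$ outside the region.

\item {\it Wald and Lorden bounds}~\cite{Lorden}. A law on
$(0,\infty)$ with moments $m_1$ and $m_2$ has a renewal function $U$,
counting the renewal at $0$, with
$t/m_1\leq U(t)\leq t/m_1+m_2/m_1^2$.

\item {\it Entropy bound.} For every event $\mathcal E$, the quantity
$(P(\mathcal E)^{1/2}-P'(\mathcal E)^{1/2})^2$ is at most the relative
entropy of $P'$ with respect to~$P$.
\end{itemize}

\section{Stochastic Epidemic over Randomly Switched Networks}\label{sec:model}

In this section we define the epidemic, construct it from Poisson
processes, and introduce its reproduction number.

\subsection{Switched SIS Model}

The edges $\{i,j\}$ on the vertex set $[n]$ evolve independently. An
absent edge appears at rate $p_{ij}$, and a present edge disappears at
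rate~$q_{ij}$. An infected vertex infects each current neighbor at
rate $\beta$ and is cured at rate~$\delta$. We choose the unit of time
so that $\delta=1$. Let $I_t$ be the set of infected vertices, and let
\[
\tau=\inf\{t: I_t=\emptyset\}\quad\text{when } I_0=[n].
\]

\begin{assumption}\label{assm:rates}
For a constant $\kappa\geq2$ and all $i,j$,
\[
\kappa^{-1}\leq np_{ij}\leq\kappa,\qquad
\kappa^{-1}\leq q_{ij}\leq\kappa .
\]
\end{assumption}

For convenience we allow loops $i=j$, with any rates in these ranges.
They have no effect on the epidemic.

\subsection{Construction from Contacts}

Each vertex has {\it curing marks} at rate one, at all real times. On
each pair $\{i,j\}$, {\it contacts} are born at rate $\kappa/n$. A
contact $\omega$ carries the following data:
\begin{itemize}
\item a lifetime whose length $\ell$ is exponential with mean~$\kappa$;
\item a variable $u$, uniform on $[0,1]$;
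\item in each direction, a Poisson process of {\it arrows} of rate
$4\kappa$ on the lifetime. Each arrow has a variable uniform on
$[0,4\kappa]$, and is {\it open} if this variable is at most~$\beta$.
\end{itemize}
The law of these data does not depend on the pair. The contact is
{\it real} if $u\leq np_{ij}/\kappa$, and its real part is then the
first $\ell/(\kappa q_{ij})$ units of its lifetime. An open arrow in
the real part of a real contact is {\it active}. Infection travels
forward in time and along active arrows, and is stopped by curing
marks.

Suppose that we discard each real contact born while its edge is
present, and let the edge be present during the real parts of the
other real contacts. This gives the switched SIS model. If we discard
nothing, we obtain the {\it Poisson model}, which dominates the
switched SIS model with a stationary network. The switched SIS model
is monotone in $\beta$, in $I_0$, and in the initial network.

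A contact is {\it simple} if $u\leq\kappa^{-2}$, $\ell\leq1$, and it
has exactly one arrow, which lies in the first $\ell/\kappa^2$ units of
its lifetime. If this arrow is open, then it is active whatever the
endpoints are. Hence the open simple arrows from $i$ to $j\neq i$ form
a Poisson process of rate $\eta/n$, where
\[
\eta=\eta_0\beta
\]
and $\eta_0>0$ depends only on~$\kappa$. They are independent of the
curing marks and of the non-simple contacts.

The {\it timeline} of a vertex consists of its curing marks and its
contacts. A {\it reset} is a curing mark at which no contact of the
timeline is alive. The {\it session grown from} a bounded interval $J$
runs from the last reset before $J$ to the first reset after~$J$. A
contact of the timeline that meets a session is contained in it. A
{\it network session} is the interval between two consecutive resets of
a vertex of the network.

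The size $\abs\omega$ of a contact is $1+\ell$ plus its number of
arrows. The size $\abs x$ of a session $x$ is the sum of its length,
its number of curing marks (left endpoint excluded), and the sizes of
its contacts. Thus $\abs x\geq1$, and sizes add when adjacent sessions
are joined.

\subsection{Herds and the Reproduction Number}

We now define a random tree. Each tree vertex has a label in $[n]$ and
an independent timeline, with curing marks at rate one and contacts at
rate~$\kappa$. Each contact of the timeline joins the vertex to a new
child, whose label is independent and uniform. The labels determine
the active arrows as above. The session of a child is grown, in its
own timeline, from the lifetime of the contact to its parent.

Infect the root at time $t$, and grow its session from an interval of
length at most one that contains~$t$. A vertex can be infected only
during its session. Indeed, at the end of the session it is cured, and
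its later contacts lead to children that have never been infected.

\begin{definition}
The {\it herd} of a space-time point is the infection that spreads
from it along active arrows of non-simple contacts. For a herd on the
tree, let $H_s$ be the set of vertices infected at time $s$, let
$Y=\int\abs{H_s}\,ds$, and let the size $S$ be the total size of the
sessions of the vertices reached. With a uniform root label, put
\[
\chi(\beta)=E[Y],\qquad R(\beta)=\eta_0\beta\,\chi(\beta),
\]
and define
\begin{equation}\label{eq:betac}
\beta_c=\sup\{\beta\in[0,2\kappa]: R(\beta)\leq1\}.
\end{equation}
\end{definition}

A {\it seed} is an open simple arrow that leaves an infected point of a
herd. It starts a new herd with a uniform root label, and no infection
can return through its contact. The epidemic on the tree is therefore
a single-type branching process of herds. A herd born at time $0$ has
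the mean reproduction measure
\[
\mu(ds)=\eta\,E\abs{H_s}\,ds,
\]
whose total mass is~$R$.

\section{Extinction Time over Sparse Networks with Independent Edges}\label{sec:main}

\subsection{Difficulty of the Sparse Regime}

Let $\bar A$ be the mean adjacency matrix. The condition
of~\cite{OP15} is $\lambda_{\max}(\bar A)+\min_{s\geq0}f(s)<\delta/\beta$,
where
\[
f(s)=s+2n^2\exp\bigl(-3s^2/(2s+6\Delta)\bigr)
\]
and $\Delta$ is the largest variance of a degree. Since
$f(s)\geq s+2n^2e^{-3s/2}\geq\log n$, it can hold only if
$\beta/\delta<1/\log n$. On the other hand, the exact epidemic is a
Markov process with $2^n2^{n(n-1)/2}$ states, so its generator cannot
be analyzed directly.

\subsection{Threshold and Critical Window}

Our main result is the following.

\begin{theorem}\label{thm:main}
There are $c,C,n_0>0$, depending only on $\kappa$, with the following
property. Let Assumption~\ref{assm:rates} hold, let $n\geq n_0$ and
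$0<\beta\leq\kappa$, and put $\epsilon=\abs{\beta-\beta_c}$. Then
$\beta_c\geq c$, and for every initial state of the network:
\begin{enumerate}
\item if $\beta\leq\beta_c-n^{-1/2}$, then
\[
\frac c\epsilon\log(1+\epsilon^2n)\leq E[\tau]\leq
\frac C\epsilon\log(1+\epsilon^2n);
\]
\item if $\epsilon\leq n^{-1/2}$, then
$c\sqrt n\leq E[\tau]\leq C\sqrt n$;
\item if $\beta\geq\beta_c+n^{-1/2}$, then
\[
\frac c\epsilon\,e^{c\epsilon^2n}\leq E[\tau]\leq
\frac C\epsilon\,e^{C\epsilon^2n}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:tree}
Herds are almost surely finite for $\beta\leq\beta_c$, by
Lemmas~\ref{lem:moments} and~\ref{lem:R} below. So if
$\beta_c<2\kappa$, then $\beta_c$ is the infection rate above which
the epidemic on the tree reaches infinitely many vertices with
positive probability. In that case it does not depend on $\kappa$ or
on our choice of simple contacts. If $\beta_c=2\kappa$, only the first
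case of the theorem occurs.
\end{remark}

The next theorem shows that the threshold is cheap to find. We count
arithmetic operations, draws of uniform or exponential variables, and
readings of one rate as unit operations.

\begin{theorem}\label{thm:algorithm}
Under Assumption~\ref{assm:rates}, for each $\epsilon\in(0,1/2)$ there
is a randomized algorithm that returns $\beta_c$ up to an error
$\epsilon$, with probability at least $1-\epsilon$. Its expected
number of operations is at most $C\epsilon^{-2}\log^5(1/\epsilon)$.
\end{theorem}

Taking $\epsilon=n^{-1/2}$ locates the critical window with
$O(n\log^5n)$ operations.

\section{Proofs}\label{sec:proofs}

Throughout, $\epsilon_0>0$ is a small constant depending only on
$\kappa$, which we decrease finitely many times. In the proof of
Theorem~\ref{thm:main}, $n$ is sufficiently large.

\subsection{Herds on the Tree}

Fix $\theta>0$ with $E[e^{8\theta\abs\omega}]<\infty$, and put
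$\psi(\omega)=e^{\theta\abs\omega}$. There is $\gamma\in(0,1)$ such
that the session $x$ grown from an interval of length $\ell$ satisfies
\begin{equation}\label{eq:session}
E\Bigl[e^{\gamma\abs x}\prod_{\omega\in x}(1+\gamma\psi(\omega))\Bigr]
\leq Ce^{\theta\ell}.
\end{equation}
To see this, note that the number of live contacts is a stationary
$M/M/\infty$ queue, independent of the curing marks. So the two
overshoots of $x$ beyond the interval have exponential tails,
uniformly in~$\ell$. Next replace $x$ in the bracket by a fixed
interval of length $t$, with its marks and the contacts that meet it.
By the exponential formula for Poisson processes, the second moment of
the resulting variable is at most $e^{a(\gamma)(t+1)}$, where
$a(\gamma)\to0$ as $\gamma\to0$. Now use the Cauchy--Schwarz
inequality and sum over the integer parts of the overshoots.

Consider a contact $\omega$ of the tree with given end labels. Infect
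the child at every arrow of $\omega$ that points to it, and let the
infection spread in the subtree of the child through non-simple
contacts. Let $S(\omega)$ be the total size of the sessions of the
child and of all other vertices reached.

\begin{lemma}\label{lem:moments}
Suppose $\chi(\beta)\leq\chi_0$. There are $\lambda,C>0$, depending
only on $\kappa$ and $\chi_0$, such that
\[
E[e^{\lambda S(\omega)}\mid\omega]\leq2\psi(\omega),\qquad
E[e^{\lambda S}]\leq C,
\]
for all end labels and every root label.
\end{lemma}

\begin{proof}
Below the root, a herd is covered by the herds started in the subtrees
by the arrows of the root session. The labels of the children are
uniform and independent of that session. Hence
$E[Y]\leq(1+\chi_0)E\abs x\leq C$ for every root label. The infection
that defines $S(\omega)$ thus has expected total infected time at
most $C\abs\omega$.

Let $\omega_y$ be the contact from a vertex $y$ to its parent. A
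vertex $y$ below the child of $\omega$ is reached only if an arrow of
$\omega_y$ leaves a point that is infected without using~$\omega_y$.
By the Mecke formula, the vertices counted in $S(\omega)$ satisfy
\begin{equation}\label{eq:weighted}
E\Bigl[\sum_y\psi(\omega_y)\Bigr]\leq\psi(\omega)+C\abs\omega
\leq C\psi(\omega).
\end{equation}

Let $0<\rho\leq\gamma$ and $\lambda=\rho^2$. We cut the subtree at a
finite depth and show, by induction on the depth, that
\begin{equation}\label{eq:induction}
E[e^{\lambda S(\omega)}-1\mid\omega]\leq\rho\psi(\omega).
\end{equation}
Write $e^{\lambda S(\omega)}-1$ as the sum, over nonempty sets of
counted vertices, of the product of $e^{\lambda\abs x}-1$ over their
sessions. Group the sets by their most recent common ancestor~$y$.
Such a set either contains $y$ or meets the subtrees of at least two
children of~$y$. Its part below a contact $\omega'$ consists of
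vertices counted in $S(\omega')$.

Whether $y$ is reached does not depend on its own timeline or on its
descendants. Let $x$ be its session, and put
$\Gamma(\rho)=\prod_{\omega'\in x}(1+\rho\psi(\omega'))$. By the
induction hypothesis, the conditional contribution of $y$ is at most
\begin{align*}
&E\Bigl[(e^{\lambda\abs x}-1)\Gamma(\rho)+\Gamma(\rho)-1
-\rho\sum_{\omega'\in x}\psi(\omega')\Bigr]\\
&\qquad\leq\Bigl(\frac\lambda\gamma+\frac{\rho^2}{\gamma^2}\Bigr)
E[e^{\gamma\abs x}\Gamma(\gamma)]\leq C\rho^2\psi(\omega_y).
\end{align*}
At depth zero the same bound holds without any hypothesis. By
\eqref{eq:weighted}, the total is at most $C\rho^2\psi(\omega)$. This
proves \eqref{eq:induction} for small~$\rho$. Letting the depth grow
gives the first claim. The second follows from \eqref{eq:induction}
and \eqref{eq:session} applied to the root session.
\end{proof}

\begin{lemma}\label{lem:R}
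We have $\beta_c\geq c$ and $\chi(\beta_c+\epsilon_0)\leq C$. For
$0<\epsilon\leq\epsilon_0$ we have $R(\beta_c-\epsilon)\leq1-c\epsilon$.
If $\beta_c<2\kappa$, then also $R(\beta_c)=1$ and
\[
R(\beta_c+\epsilon)-1\asymp\epsilon,\qquad
1-R(\beta_c-\epsilon)\asymp\epsilon .
\]
\end{lemma}

\begin{proof}
Given the positions of its arrows, a contact has an open arrow with
probability at most $\beta\abs\omega$. Consider the vertices joined to
the root by contacts that have an open arrow and lie in the session of
the parent. By \eqref{eq:session}, the expected sum of
$\psi(\omega_y)$ over such vertices at depth $d\geq1$ is at most
$(C\beta)^d$. So $\chi(\beta)\leq E[S]\leq C$ for small $\beta$, and
$\beta_c\geq c$. We take $\epsilon_0\leq\min(1,\beta_c/2)$.

The function $\chi$ is nondecreasing, and it is left-continuous by
monotone convergence. Thus $R(\beta_c)\leq1$ and $\chi(\beta_c)\leq C$.

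Explore a herd one session at a time, recording for each arrow whether
it is open but not its uniform variable. Raising $\beta$ to $\beta'$
multiplies the likelihood of an exploration of total size $s$ by at
most $(\beta'/\beta)^s$. Let $\beta_c/2\leq\beta\leq\beta_c$ and
$0\leq\beta'-\beta\leq\epsilon_0$. Stopping when the size exceeds $k$
gives
\[
P_{\beta'}(S>k)\leq E_\beta[(\beta'/\beta)^S;S>k],
\]
which tends to zero by Lemma~\ref{lem:moments}. Since $Y\leq S$, it
follows that
\[
\chi(\beta')\leq E_\beta[Y(\beta'/\beta)^S]
\leq\chi(\beta)+C(\beta'-\beta).
\]
This gives the bound on $\chi(\beta_c+\epsilon_0)$ and
$\abs{R(\beta_c\pm\epsilon)-R(\beta_c)}\leq C\epsilon$. In particular
$R(\beta_c)=1$ if $\beta_c<2\kappa$. The remaining bounds hold because
$R(\beta)/\beta$ is nondecreasing.
\end{proof}

Lemma~\ref{lem:moments} now applies, with constants depending only on
$\kappa$, whenever $\beta\leq\beta_c+\epsilon_0$. All herd estimates
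below are for this range.

The {\it stub} of a contact is the set $\{k\}\times J$, where $k$ is
the label of the child and $J$ is the lifetime. We likewise regard
sessions as subsets of $[n]\times\mathbb R$. The {\it labels of a herd}
are the root label and the labels of all children attached within its
sessions. There are at most $S$ of them, and all sessions and stubs
lie within time $S$ of the birth of the herd. A herd is {\it plain} if
its labels are distinct.

\begin{lemma}\label{lem:labels}
For every root label, $E[S;\text{not plain}]\leq C/n$. If the root
label is uniform, then for each $k\in[n]$,
\[
E[S^3;\ k\text{ is a label of the herd}]\leq C/n .
\]
\end{lemma}

\begin{proof}
Explore the herd one session at a time, and after each session reveal
the labels of its children one by one. Suppose that the size explored
so far is~$s$. The next label equals $k$ with probability $1/n$, and it
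repeats an earlier label with probability at most $s/n$. Whatever its
value, $S$ is at most $s+\sum S(\omega)$, the sum being over the
contacts with unexplored children. By Lemma~\ref{lem:moments},
$S(\omega)$ has conditional $L^3$ norm at most $C\abs\omega$. So $S$
has conditional $L^3$ norm at most~$Cs$. At most $S$ labels are
revealed, and always $s\leq S$. Summing over them bounds both
expressions by $CE[S^4]/n$. A uniform root label adds at most $C/n$.
\end{proof}

Suppose that $\beta_c<2\kappa$ and $\beta=\beta_c\pm\epsilon$ with
$0<\epsilon\leq\epsilon_0$. The measure $\mu$ has a bounded density, a
bounded exponential moment, and mass close to one. By
Lemma~\ref{lem:R} there is $\alpha$ with
\[
\int e^{-\alpha s}\mu(ds)=1,\qquad\pm\alpha\asymp\epsilon .
\]
Apply the Wald and Lorden bounds to the law $e^{-\alpha s}\mu(ds)$. For
a large constant $L_0\geq1$ we obtain
\begin{equation}\label{eq:renewal}
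\sum_{k\geq1}\mu^{*k}\bigl((t,t+L_0]\bigr)\asymp e^{\alpha t},
\qquad t\geq0 .
\end{equation}
The left side is the expected number of herds born in $(t,t+L_0]$ that
descend from a seed at time~$0$. It is also $\eta$ times the expected
infected time in that interval.

\subsection{Reading the Tree off the Network}\label{sec:reading}

Let $F\subset[n]\times\mathbb R$ be a finite union of sessions. The
{\it known region} consists of all possible curing marks in $F$, and
of all possible contacts whose lifetime meets $F$ at one of their
endpoints. Suppose that, given the past, the network data are Poisson
outside the known region.

To explore a tree vertex with label $i$, build its timeline from the
network data at $i$ outside the known region, and from an independent
auxiliary Poisson process inside it. Find its session, and add the
session to~$F$. This timeline has the correct law and is independent
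of the past. The session is a stopping set, so the supposition remains
true. Sessions explored successively in this way therefore have the
same joint law as on the tree. The procedure also preserves the
following property.

\begin{itemize}
\item[$(*)$] Each network contact in the known region has its whole
lifetime in $F$ at one of its endpoints.
\end{itemize}

\begin{lemma}\label{lem:coupling}
Let $F$ be a union of network sessions, and let $F^+$ be the union of
$F$ and of the stubs of their contacts. Read a tree herd off the
network, growing the root session from a single point. If the herd is
plain and its sessions and stubs avoid $F^+$, then it coincides with
the herd of that point in the Poisson model.
\end{lemma}

\begin{proof}
Consider the sessions in the order of exploration. Suppose that a
network contact meets the current session and is already known. It
cannot belong to a session of the original $F$, because the current
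session avoids~$F^+$. So it belongs to an earlier session of the herd,
and by plainness it is the contact to the parent. An auxiliary point
in the current session would make that session, or one of its stubs,
meet the original $F$ or an earlier session of the herd. Both are
excluded. Hence on each session the timeline, together with the parent
contact, equals the network data.
\end{proof}

\subsection{Lower Bounds}

All lower bounds near the threshold come from one estimate.

\begin{proposition}\label{prop:block}
Suppose $\beta_c<2\kappa$. There is $c_1>0$ depending only on
$\kappa$, and for each $K\geq1$ there are $\vartheta,b>0$ depending
only on $\kappa$ and $K$, such that the following holds. Let
$0<\epsilon\leq\epsilon_0$, $\beta=\beta_c\pm\epsilon$,
$T=K/\epsilon$, and $N\leq\vartheta\epsilon n$. Start the switched SIS
model from any network and any $N$ infected vertices. With probability
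at least $1-2e^{-b\epsilon N}$,
\[
\abs{I_s}\geq c_1e^{\alpha T}N\quad\text{for some }s\in[T,T+L_0].
\]
\end{proposition}

\begin{proof}
By monotonicity we may start with no edges, so that only contacts born
after time $0$ are used. Let $A$ be the initial infected set. We will
choose a constant $L$, then $M=M(K)$, and then~$\vartheta$. We take
$\epsilon_0$ so small that $T>L+1$. Put $m=\lceil MT\rceil$, and select
$G=\lfloor N/m\rfloor$ disjoint groups of $m$ vertices from~$A$. If
$G=0$, the claim is trivial for small~$b$.

{\it Step 1: exploration.} We treat the groups one after another. For
each $i$ in the current group, take a tree with root label $i$ and
explore the session grown from $[0,L+1]$. We call this single session
an {\it initial herd}, born at time~$0$. If it has no curing mark in
$[0,L+1]$, its seeds are the open simple arrows that leave it during
$[L,L+1]$. Otherwise it has no seeds. Then explore, in order of birth,
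all descendant herds born by time $T+L_0$.

We read these sessions off the network, with one growing set $F$ for
all groups. There are two exceptions, in which we use only auxiliary
randomness and do not enlarge~$F$. The first is a non-initial vertex
with label in~$A$. The second is any vertex met after the size
explored in the current group has exceeded a cap $D$, chosen below.

A herd is {\it bad} if it is not plain. A non-initial herd is also bad
in the following cases.
\begin{itemize}
\item[(i)] One of its sessions contains a time $t\leq0$.
\item[(ii)] One of its sessions, or the stub of one of its non-simple
contacts, has its label in $A$ or meets the set $F$ as it was when the
exploration of the herd began.
\end{itemize}
A herd is {\it good} if neither it nor any ancestor is bad.

{\it Step 2: good herds occur in the network.} Suppose that the total
size of the group is at most~$D$. A session of a good herd avoids $F$
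when it is explored, so its curing marks are those of the network. Let
$\omega$ be a non-simple contact of a good non-initial herd, or the
contact of the seed of such a herd. Its stub avoids $F$ when $\omega$
is found. In the second case this holds because the stub lies in the
first session of the new herd. So $\omega$ is a network contact, and
by (i) it is born after time~$0$.

Suppose that another network contact $\omega'$ on the same pair
overlaps~$\omega$. If $\omega'$ was known before $\omega$ was found,
then by $(*)$ the lifetime of $\omega$ met $F$ at an endpoint, which is
false. Otherwise $\omega$ and $\omega'$ lie in the same explored
session, which contradicts plainness. Hence $\omega$ is not discarded.

It follows that every point infected in a good non-initial herd is
infected in the switched SIS model. Sessions of good herds are
disjoint, also across groups of size at most $D$, so their infected
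times add up.

{\it Step 3: moments.} Condition on the earlier groups. Let $W$ be the
total infected time in $[T,T+L_0]$ of the non-initial herds of the
current group. By \eqref{eq:renewal},
\begin{equation}\label{eq:meanW}
E[W]\geq c\,e^{-2L}me^{\alpha T}.
\end{equation}
Write $t_z$ and $S_z$ for the birth time and size of a herd $z$, and
put $X_k=\sum_{z:\,t_z\in[k,k+1)}S_z^3$. Since $\abs\alpha T\leq CK$,
\eqref{eq:renewal} gives $E[X_k]\leq C_Km$. So the expected number of
herds and their expected total size are at most $C_KmT$. We choose
$D=C_KmT\geq L+1$ such that the total size exceeds $D$ with probability
at most $1/20$.

Reveal the herds one at a time, hiding the label of the child of a
simple contact until that child is explored. An unexplored seed
contributes at most $C_K$ in expectation to $W$ or to any $X_k$, even
if its label is given. Thus, in the Doob martingale of $W$ or $X_k$,
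each herd causes an increment with conditional second moment at most
$C_KE[S^6]\leq C_K$. Therefore
\begin{equation}\label{eq:second}
\Var(W)\leq C_KmT,\qquad E[X_k^2]\leq C_Km^2 .
\end{equation}

{\it Step 4: the loss from bad herds.} Let $W(z)$ be the contribution
to $W$ of $z$ and its descendants. The part of $W$ that does not come
from good herds is at most $\sum_{z\text{ bad}}W(z)$.

Case (i) requires $S_z\geq t_z$. Given the herd $z$, the mean of $W(z)$
is at most $CS_ze^{\abs\alpha S_z}e^{\alpha(T-t_z)}$. By
Lemma~\ref{lem:moments} and \eqref{eq:renewal}, the expected loss below
a seed at time $s\in[L,L+1]$ is at most
\[
C\sum_{k\geq0}e^{\alpha k}e^{-c(s+k)}e^{\alpha(T-s-k)}
\leq Ce^{-cL}e^{\alpha(T-s)}.
\]
The same seed contributes at least $ce^{\alpha(T-s)}$ to $E[W]$. We fix
$L$, independently of $K$, so that the expected loss from (i) is at
most $E[W]/100$.

For the other cases we use that $W(z)$ has mean at most $C_KS_z$ given
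$z$ and all its labels. By Lemma~\ref{lem:labels}, herds that are not
plain cause an expected loss of at most $C_KmT/n$. This includes the
initial herds, which fail to be plain with conditional probability at
most $S_z^2/n$.

In case (ii), the root label of $z$ is uniform given the earlier herds.
To meet a session $x$ in $F$, the herd must contain the label of $x$
and have size at least the distance $d(t_z,x)$ in time from $t_z$
to~$x$. By Lemma~\ref{lem:labels}, the expected loss is at most
\[
\frac{C_K}n\,E\sum_z\Bigl(N+\sum_x\frac1{(1+d(t_z,x))^2}\Bigr),
\]
where $x$ runs over the sessions added to $F$ before~$z$. The term $N$
contributes at most $C_KmTN$ to the expectation. Let $\Phi$ be the
total size of the sessions added by earlier groups. Since
$E[X_k]\leq C_Km$, these sessions contribute at most $C_Km\Phi$. A herd
$z'$ of the current group has at most $S_{z'}$ sessions, all within
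time $S_{z'}$ of~$t_{z'}$. By \eqref{eq:second}, the current group
therefore contributes at most
\[
C\sum_{k,l}\frac{E[X_kX_l]}{(1+\abs{k-l})^2}\leq C_KTm^2 .
\]
Since $m\leq N$, the expected loss from all causes other than (i) is at
most
\begin{equation}\label{eq:loss}
C_Km\,(NT+\Phi)/n .
\end{equation}

{\it Step 5: many groups.} A group adds at most $D+1$ sessions to $F$,
each grown from an interval of length at most~$D$. All but the last
have total size at most~$D$. By \eqref{eq:session}, the size $V$ added
by a group satisfies $E[e^{\gamma V}\mid\text{past}]\leq e^{CD}$. Hence,
with probability at least $1-e^{-G}$, we have
$\Phi\leq CDG\leq C_KNT$ throughout.

Call a group successful if its total size is at most $D$ and its good
herds contribute at least $E[W]/2$ to~$W$. By \eqref{eq:meanW} and
\eqref{eq:second}, we can choose $M$ so that
$P(W<3E[W]/4)\leq1/20$. Since $NT\leq K\vartheta n$, we can then choose
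$\vartheta$ so that \eqref{eq:loss} is at most $E[W]/100$ while the
bound on $\Phi$ holds. By Markov's inequality, each group started under
this bound succeeds with conditional probability at least $3/4$.

By Azuma's inequality, at least $G/2$ groups succeed with probability
at least $1-2e^{-G/8}$. In that case Step 2 and \eqref{eq:meanW} give
\[
\int_T^{T+L_0}\abs{I_s}\,ds\geq GE[W]/4\geq cNe^{\alpha T},
\]
with $c$ independent of~$K$. As $G\geq c_K\epsilon N$, the proof is
complete.
\end{proof}

\begin{proofof}{the lower bounds in Theorem~\ref{thm:main}}
Every vertex must be cured at least once, so $E[\tau]\geq\log n$. This
settles case 1) for $\epsilon\geq\epsilon_0$, and hence the case
$\beta_c=2\kappa$. Assume now that $\beta_c<2\kappa$. We apply
Proposition~\ref{prop:block} repeatedly, using the strong Markov
property and monotonicity.

Let $\beta=\beta_c-\epsilon$ with $\epsilon\leq\epsilon_0$, and take
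$K=1$. Then $c_1e^{\alpha T}\geq c_2$ for a constant $c_2\in(0,1/2]$.
Put $N_0=\lfloor\vartheta\epsilon n\rfloor$ and
$N_{j+1}=\lceil c_2N_j\rceil$, and continue while
$\epsilon N_j\geq C_1$. The $N_j$ decrease geometrically, so for large
$C_1$ the failure probabilities $2e^{-b\epsilon N_j}$ sum to at
most~$1/2$. If $\epsilon^2n\geq C_2$ for a large constant $C_2$, there
are at least $c\log(\epsilon^2n)$ steps, each of duration at least
$1/\epsilon$. This proves case 1) for $\epsilon^2n\geq C_2$.

Monotonicity now gives $E[\tau]\geq c\sqrt n$ for all
$\beta\geq\beta_c-\sqrt{C_2/n}$. This proves all three lower bounds
when $\epsilon^2n$ is bounded by a constant.

Finally let $\beta=\beta_c+\epsilon$ with $\epsilon\leq\epsilon_0$.
Since $\alpha\geq c\epsilon$, we can choose a constant $K$ with
$c_1e^{\alpha T}\geq1$. Taking $N=\lfloor\vartheta\epsilon n\rfloor$ at
every step gives $E[\tau]\geq T(e^{b\epsilon N}/2-1)$. This proves case
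3) for large $\epsilon^2n$. The case $\epsilon>\epsilon_0$ follows by
monotonicity.
\end{proofof}

\subsection{Upper Bounds}

Until the last proof of this subsection we work in the Poisson model.
Run the infection forward in time. Reveal a contact entirely when one
of its arrows, open or not, first leaves an infected vertex. The
{\it front} at time $t$ consists of the points $(j,t)$ with $j\in I_t$,
and of the heads $(j,s)$, $s>t$, of the arrows of revealed contacts.

At a stopping time $\sigma$, the unrevealed contacts form a Poisson
process with reduced intensity, and the future curing marks are
unaffected. We can complete them to a copy of the model that is
independent of the past. Cut each infection path at its last revealed
arrow after $\sigma$, or at $\sigma$ if there is none. This gives the
following.

\begin{itemize}
\item[] {\it Restart property.} Every point infected after $\sigma$ is
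reached, in the independent copy, from a point of the front
at~$\sigma$.
\end{itemize}
The same holds for herds, using non-simple contacts only.

Let $Z_t$ be the sum of $e^{\theta(s-t)}$ over the points $(j,s)$ of
the front at time~$t$. A contact revealed at time $r$ contributes at
most $\abs\omega\psi(\omega)e^{-\theta(t-r)}$. By the Mecke formula,
\begin{equation}\label{eq:front}
E[Z_t]\leq E\abs{I_t}+C\int_0^te^{-\theta(t-r)}E\abs{I_r}\,dr .
\end{equation}

The size of a network herd is the total size of the network sessions
that it meets. Put $\Lambda=n^{1/100}$.

\begin{lemma}\label{lem:small}
Let $\beta\leq\beta_c$ and $i\in[n]$. With probability at least
$1-n^{-7}$, the herd of $(i,0)$ and the herds of the heads of all open
simple arrows in $[0,n]$ have size at most~$\Lambda$.
\end{lemma}

\begin{proof}
Call $\{j\}\times[k,k+1)$, $k\in\mathbb Z$, a cell, and put
$h=\lceil\log^2n\rceil$. By \eqref{eq:session}, outside an event of
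probability $n^{-20}$, the network sessions meeting any one cell with
$\abs k\leq2n$ have total size at most~$h$.

Let $Q(k)$ be the supremum, over starting points, of the probability
that a herd meets at least $k$ cells. Lemmas~\ref{lem:moments},
\ref{lem:labels}, and~\ref{lem:coupling} with $F=\emptyset$ give
$Q(h)\leq C/n$. When a herd enters its $h$th cell, its front has at
most $h^2$ points, outside the exceptional event. By the restart
property,
\[
Q(h+h^2k)\leq(C/n)\,h^2Q(k)+n^{-20}.
\]
Twelve iterations starting from $k=h$ give $Q(h^{30})\leq n^{-10}$.

The cells met by a herd do not depend on the simple contacts, and the
expected number of simple arrows in $[0,n]$ is at most $Cn^2$. So with
probability at least $1-n^{-7}$, every herd in question meets fewer
than $h^{30}$ cells and has size at most $h^{31}\leq\Lambda$.
\end{proof}

\begin{proposition}\label{prop:susceptibility}
Let $n^{-1/2}\leq\epsilon\leq\epsilon_0$ and
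$\beta=\beta_c-\epsilon$. Starting from any one infected vertex,
\[
\int_0^\infty e^{c\epsilon t}E[Z_t]\,dt\leq C/\epsilon .
\]
\end{proposition}

\begin{proof}
Let $T=K/\epsilon$ for a constant $K$ chosen below. A {\it chain} is a
sequence of points $z_l=(j_l,t_l)$, $0\leq l\leq k$, with
$0=t_0<\dotsb<t_k\leq T$. Here $z_0$ is the initial point, and $z_l$ is
the head of an open simple arrow that leaves the herd of~$z_{l-1}$.
Every point infected by time $T$ lies in the herd of the last point of
a chain.

Call a chain {\it regular} if its herds have size at most $\Lambda$ and
no interval of length $2\Lambda$ contains more than
$r=\lfloor\Lambda^3\rfloor$ of its times. A herd of size at most
$\Lambda$ has at most $\Lambda$ infected vertices at a time. By the
Mecke formula, the expected number of runs of $r$ steps through such
herds within time $2\Lambda$, starting at $z_0$ or at an open simple
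arrow in $[0,T]$, is at most $(1+CnT)(2\eta\Lambda^2)^r/r!$. With
Lemma~\ref{lem:small}, all chains are regular with probability at least
$1-n^{-6}$. Since $\abs{I_t}\leq n$, the exceptional event contributes
at most $1$ to $\int_0^TE\abs{I_t}\,dt$.

Apply the Mecke formula to the simple contacts of a regular chain.
Removing these contacts leaves the herds unchanged and does not
increase their sizes. Writing $H_t(z)$ for the network herd of $z$, we
get $\int_0^TE\abs{I_t}\,dt\leq1+\eta^{-1}\sum_{k\geq0}a_k$, where
\[
a_k=E\int\mathbf 1_{\text{regular}}\prod_{l=0}^k
\eta\,\abs{H_{t_{l+1}}(z_l)}\,dt_1\dotsm dt_{k+1}.
\]
The integral is over $0<t_1<\dotsb<t_{k+1}\leq T$, the vertices
$j_1,\dotsc,j_k$ are independent and uniform, and regularity refers to
$z_0,\dotsc,z_k$.

Fix $t_1,\dotsc,t_k$ and $j_1,\dotsc,j_{k-1}$. Reveal the union $F$ of
the network sessions met by the herds of $z_0,\dotsc,z_{k-1}$, and read
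a tree herd off the network at~$z_k$. By regularity, at most
$\Lambda^4$ labels occur in $F^+$ within time $\Lambda$ of~$t_k$. So
Lemma~\ref{lem:coupling} applies unless the tree herd has size greater
than $\Lambda$, is not plain, or contains one of these labels. This has
probability at most $C\Lambda^4/n$. Integrating the last factor over
$t_{k+1}$ therefore gives
\[
a_k\leq(R+C\Lambda^5/n)\,a_{k-1}\leq(1-c\epsilon)\,a_{k-1}.
\]
The same coupling with $F=\emptyset$ gives $a_0\leq C$. By
\eqref{eq:front},
\[
\int_0^TE[Z_t]\,dt\leq C/\epsilon ,
\]
with $C$ independent of $K$ once $n$ is large.

Fix $K$ so large that $T\geq2/\theta$ and that, for each initial
vertex, some $s\leq T$ has $E[Z_s]\leq1/(2e)$. Let $B_t$ be the maximum
over initial vertices of $\int_0^te^{v/T}E\abs{I_v}\,dv$, which is
finite. The restart property at time $s$ gives
$B_t\leq eC/\epsilon+B_t/2$. So $B_t\leq C/\epsilon$ for all $t$, and
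\eqref{eq:front} completes the proof.
\end{proof}

Let $\pi(t)$ be the largest probability that the infection from one
vertex is alive after time~$t$. The restart property gives
\begin{equation}\label{eq:restart}
P(I_{\sigma+2t}\neq\emptyset\mid\text{past at }\sigma)
\leq Z_\sigma\bigl(\pi(t)+e^{-\theta t}\bigr).
\end{equation}
The second term accounts for front points later than $\sigma+t$.

\begin{proposition}\label{prop:survival}
Let $n^{-1/2}\leq\epsilon\leq\epsilon_0$ and
$\beta\leq\beta_c+\epsilon$. Then $\pi(t)\leq C/t$ for
$0<t\leq1/\epsilon$.
\end{proposition}

\begin{proof}
We may take $\beta=\beta_c+\epsilon$. Start from one vertex and put
$V=\int_0^\infty Z_t\,dt$. For $\epsilon\leq\zeta\leq\epsilon_0$, let
$P'$ be the law of the revealed history at the infection rate
$\beta_c-\zeta$. As before, we record whether each arrow is open, but
not its uniform variable.

The laws $P$ and $P'$ differ only in the probability that a newly
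revealed arrow is open. Each such arrow adds at most $C\zeta^2$ to the
relative entropy of $P'$ with respect to~$P$. By the Mecke formula and
Proposition~\ref{prop:susceptibility}, the expected number of revealed
arrows under $P'$ is at most $C/\zeta$. By the chain rule, the relative
entropy is at most $C\zeta$. The same proposition gives
$P'(V\geq\zeta^{-2})\leq C\zeta$. The entropy bound then yields
\begin{equation}\label{eq:volume}
P(V\geq v)\leq C/\sqrt v,\qquad0<v\leq\epsilon^{-2},
\end{equation}
the case $v\leq\epsilon_0^{-2}$ being trivial.

Let $t\leq1/\epsilon$ and $0<\rho\leq1$. If $V<\rho t^2$, there is a
stopping time $\sigma\in[t,2t]$ with $Z_\sigma\leq\rho t$. Survival to
time $4t$ requires survival to time~$t$. So \eqref{eq:restart} and
\eqref{eq:volume} give
\[
\pi(4t)\leq\frac C{\sqrt\rho\,t}
+\pi(t)\,\rho t\,\bigl(\pi(t)+e^{-\theta t}\bigr).
\]
Let $a\geq\max(1,1/\theta)$ and $\rho=1/(16a)$. If $t\pi(t)\leq a$,
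then $4t\pi(4t)\leq16C\sqrt a+a/2$, which is at most $a$ for a large
constant~$a$. Induction over $t=4^k$ and the monotonicity of $\pi$
finish the proof.
\end{proof}

\begin{proofof}{the upper bounds in Theorem~\ref{thm:main}}
First consider the Poisson model with $I_0=[n]$. Let
$n^{-1/2}\leq\epsilon\leq\epsilon_0$, $\beta\leq\beta_c+\epsilon$, and
$t_0=1/\epsilon$. The law of the active arrows and curing marks is
unchanged if time and all arrows are reversed. Hence
$E\abs{I_t}\leq n\pi(t)$. Proposition~\ref{prop:survival} and
\eqref{eq:front} give
\begin{equation}\label{eq:allfront}
E[Z_{t_0}]\leq C\epsilon n .
\end{equation}

Suppose $\beta=\beta_c-\epsilon$ and $t\geq4t_0$. For the infection
from one vertex, Proposition~\ref{prop:susceptibility} provides
$s\in[t/4,t/2]$ with $E[Z_s]\leq Ce^{-c\epsilon t}$. Apply
\eqref{eq:restart} at time $s$, with $t_0$ in place of~$t$. This gives
$\pi(t)\leq C\epsilon e^{-c\epsilon t}$. Applying \eqref{eq:restart} at
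time $t_0$ to the infection from $[n]$, we get
\[
P(\tau>t_0+2t)\leq C\epsilon^2n\,e^{-c\epsilon t}.
\]
Integration gives the bound of case 1) in the Poisson model. For
$\epsilon>\epsilon_0$ it follows by monotonicity.

Next suppose only that $\beta\leq\beta_c+\epsilon$. Let $\mathcal E$ be
the event that no contact is alive at both $t_0$ and~$2t_0$. Then
\[
P(\mathcal E)\geq\exp(-Cne^{-t_0/\kappa})\geq e^{-C\epsilon^2n}.
\]
Conditioning on $\mathcal E$ only removes contacts, so
\eqref{eq:allfront} and the restart property remain valid. On
$\mathcal E$, all points of the front at $t_0$ have times at most
$2t_0$. In the independent copy, each of them survives to $3t_0$ with
probability at most $C\epsilon\leq1/2$. By the Harris inequality, none
survives with conditional probability at least
$e^{-C\epsilon Z_{t_0}}$. Jensen's inequality gives
\begin{equation}\label{eq:attempt}
P(\tau\leq3/\epsilon)\geq e^{-C\epsilon^2n}.
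\end{equation}
For any $\beta$ we also have $P(\tau\leq1)\geq e^{-Cn}$. Indeed, it
suffices that no contact meets $[0,1]$ and that every vertex has a
curing mark there.

We return to the switched SIS model, with any initial network. Each
edge can be realized by resampling it from its stationary law at rate
$p_{ij}+q_{ij}\geq1/\kappa$. The time until all edges have been
resampled has mean at most $C\log n$, and the network is then
stationary. From that time on, the epidemic is dominated by the Poisson
model started from~$[n]$. This proves case 1), because
$\log n\leq C\epsilon^{-1}\log(1+\epsilon^2n)$.

For the other cases, alternate such waiting periods with attempts of
length $3/\epsilon$. By \eqref{eq:attempt},
\[
E[\tau]\leq C(\log n+\epsilon^{-1})\,e^{C\epsilon^2n}
\leq C\epsilon^{-1}e^{C\epsilon^2n}.
\]
Taking $\epsilon=n^{-1/2}$ proves case 2), and taking
$\epsilon=\beta-\beta_c\leq\epsilon_0$ proves case 3). If
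$\beta-\beta_c>\epsilon_0$, we use attempts of length one instead.
\end{proofof}

\subsection{Computation of the Threshold}

\begin{proofof}{Theorem~\ref{thm:algorithm}}
We may assume that $\epsilon\leq\epsilon_0$. To test a value
$\beta\in[0,2\kappa]$, generate
$\lceil C_2\epsilon^{-2}\log^3(1/\epsilon)\rceil$ independent tree herds
with uniform root labels. Stop a herd as soon as its size exceeds
$M=C_1\log(1/\epsilon)$, so that each costs $O(M)$ operations in
expectation. Answer ``above'' if some herd is stopped, or if $\eta$
times the sample mean of $Y$ exceeds one. Otherwise answer ``below''.

Choose $C_1$ and then $C_2$ large. Consider $\beta=\beta_c-\epsilon$,
or $\beta=\beta_c+\epsilon$ when $\beta_c<2\kappa$. By
Lemma~\ref{lem:moments}, no herd is stopped with probability at least
$1-\epsilon^3$, and $E[Y;S>M]\leq\epsilon^2$. Lemma~\ref{lem:R} and
Hoeffding's inequality for $Y\mathbf 1_{\{S\leq M\}}$ show that the
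answer is correct with probability at least $1-\epsilon^2$. Since $S$
and $Y$ are nondecreasing in $\beta$, the same holds for every tested
$\beta$ with $\abs{\beta-\beta_c}\geq\epsilon$.

Bisection on $[0,2\kappa]$ therefore finds $\beta_c$ to within
$2\epsilon$ after $O(\log(1/\epsilon))$ tests, with failure probability
at most~$\epsilon$. It remains to replace $\epsilon$ by $\epsilon/2$.
\end{proofof}

\section{Examples}\label{sec:examples}

We apply the results to bounded-degree versions of the two families of
networks considered in~\cite{OP15}.

\subsection{Networks with Communities}

Divide the population into finitely many communities. For $i$ in
community $a$ and $j$ in community $b$, let $p_{ij}=P_{ab}/n$ and
$q_{ij}=Q_{ab}$, where $P$ and $Q$ are symmetric matrices with positive
entries. Assumption~\ref{assm:rates} holds for large~$\kappa$. The
epidemic on the tree depends on the labels only through their
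communities. So $\beta_c$ depends on the population only through the
proportions of the communities, and not on~$n$.

One community gives the dynamical Erd\H{o}s--R\'enyi graph, with
$p_{ij}=P/n$ and $q_{ij}=Q$. During its first infectious period, a tree
vertex sees on average $P$ new real contacts. Each transmits before it
ends, and before the vertex is cured, with probability
$\beta/(\beta+Q+1)$. By Remark~\ref{rem:tree},
\[
\beta_c\leq\frac{Q+1}{P-1}\qquad\text{if }P>1 .
\]
So for $P>1$ and large $\kappa$, all three cases of
Theorem~\ref{thm:main} occur. For instance, $P=4$ and $Q=1$ give
$0<\beta_c\leq2/3$.

\subsection{Networks with Prescribed Activities}

Let $p_{ij}=q_{ij}d_id_j/\sum_kd_k$, where the numbers $d_i$ and
$q_{ij}$ lie in a fixed compact subset of $(0,\infty)$. The expected
degree of $i$ is $d_i+O(1/n)$, and Assumption~\ref{assm:rates} holds.
The results apply to every such array, whether or not its empirical
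distribution converges. The threshold may then vary with $n$, and the
critical window is centered at its value for the given~$n$.

\section{Networks with Weighted Edges}\label{sec:weights}

Suppose that a present edge $\{i,j\}$ transmits at rate $\beta w_{ij}$,
for fixed symmetric weights $w_{ij}\in[\kappa^{-1},1]$. Give each arrow
a further variable $v$, uniform on $[0,1]$. Require in addition that
$v\leq w_{ij}$ for an arrow to be active, and that $v\leq\kappa^{-1}$
for its contact to be simple. Define $\beta_c$ by \eqref{eq:betac},
with the new value of~$\eta_0$.

\begin{theorem}
Under Assumption~\ref{assm:rates}, Theorems~\ref{thm:main}
and~\ref{thm:algorithm} hold for this weighted model.
\end{theorem}

\begin{proof}
The data of a contact still have the same law for all pairs. Activity
is determined by these data and the two end labels, and it is monotone
in~$\beta$. Open simple arrows are active for all labels. The active
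arrows of the Poisson model remain invariant in law under reversal.
Section~\ref{sec:proofs} uses no other property of the transmission
rule.
\end{proof}

\section{Conclusion}

We studied the stochastic SIS epidemic, at bounded infection rates,
over sparse networks with independent Markovian edges of comparable
rates. A single reproduction number gives the exact threshold, and the
cost of finding it does not grow with the network. The mean extinction
time passes from logarithmic to exponential through a window of width
$n^{-1/2}$, on the same scales as on the complete graph. The constants
in our upper and lower bounds do not match. The proof uses both that
contacts end at a positive rate and that all pairs meet at comparable
rates, so it does not cover static, spatial, or scale-free networks.

\end{document}
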